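\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\K}{\mathbb{K}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Lip}{\mathrm{Lip}\,}
\newcommand{\Cov}{\mathrm{Cov}}
\newtheorem{theo}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Def}{Definition}
\newtheorem{Ex}{Example}
\newtheorem{Rem}{Remark}

\title{The sharp threshold for strong consistency\\ of subsampling under weak dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We sharpen the strong consistency theorem of Doukhan, Prohl and Robert (2011) for subsampling $\eta$- or $\lambda$-weakly dependent time series. Let the dependence coefficients be $O(r^{-a})$ for some $a>0$, let the blocks have length $b=\lfloor n^\beta\rfloor$, and let $L(b)$ be the Lipschitz constant of the statistic. Smooth and rough subsamplers converge uniformly, almost surely, if $bL(b)$ (its square in the $\lambda$ case) is at most $n^a e^{-c\sqrt{\log n}}$ with $c>\sqrt{2a\beta\log2}$. For every smaller constant $c<\sqrt{2a\beta\log2}$ this fails, although convergence in probability persists. An application to extremes is given.
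\end{abstract}

\section{Introduction}

Politis and Romano (1994) \cite{PR} showed that subsampling estimates the distribution of a general statistic consistently, in probability, under strong mixing. Bertail \textit{et al.} (2004) \cite{BHPW} carried the method over to extremes. Simple models escape this theory. An example is the autoregression of Chernick (1981) \cite{Ch},
\begin{equation}\label{AR}
X_t=(X_{t-1}+\zeta_t)/k,
\end{equation}
where $k\ge2$ is an integer and the $\zeta_t$ are iid uniform on $\{0,\dots,k-1\}$.

To cover such models, Doukhan, Prohl and Robert (2011) \cite{DPR} worked with the weak dependence coefficients of Doukhan and Louhichi (1999) \cite{DL}. Their main theorem gives almost sure uniform convergence of a smoothed subsampler. For overlapping blocks of length $n^\beta$ it requires the coefficients $\varepsilon(r)$ to satisfy $\sum_r r^{p-2}\varepsilon(r)<\infty$ for an even $p>2/(1-\beta)$. It also restricts the Lipschitz constant and the smoothing parameter. Their almost sure result for the usual, unsmoothed estimator needs an additional concentration condition.

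Later work allows much slower decay. Jach, McElroy and Politis (2012) \cite{JMP} treat Lipschitz statistics of certain long memory series. Betken and Wendler (2018) \cite{BW} and Bai and Taqqu (2017) \cite{BT} treat general statistics of subordinated Gaussian series. These results concern convergence in probability. For almost sure convergence under $\eta$- or $\lambda$-dependence alone, we know of no improvement on \cite{DPR}.

This paper finds the threshold for almost sure convergence. The difficulty is that about $n^\beta$ different statistics are used while the sample size goes from $n$ to $2n$. Weak dependence only supplies covariance inequalities, and a union bound over these statistics loses a power of $n$. Maximal inequalities with a logarithmic loss are available under geometric strong mixing (see Dedecker \textit{et al.} (2026) \cite{DKMW}), but do not apply here. We show that the true loss is $\exp\{(c_*+o(1))\sqrt{\log n}\}$, with $c_*=\sqrt{2a\beta\log 2}$. In particular, the coefficients need not be summable, and the rough estimator needs no extra assumption.

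Section \ref{wd} recalls the dependence conditions. Section \ref{conv} states the consistency theorem and its converse. Section \ref{ext} deals with the sample maximum, and Section \ref{proofs} contains the proofs.

\section{Weak dependence}\label{wd}

Let $X=(X_t)_{t\in\mathbb Z}$ be real-valued and strictly stationary. Lipschitz constants of functions on $\mathbb R^u$ always refer to the $\ell^1$ norm.

\begin{Def}[\cite{DL,Book}]
Let $\varepsilon(r)$ be the least constant such that
\[
\big|\Cov\big(f(X_{s_1},\dots,X_{s_u}),g(X_{t_1},\dots,X_{t_v})\big)\big|\le\Psi(f,g)\,\varepsilon(r)
\]
for all Lipschitz $f,g$ bounded by $1$, all $s_1\le\dots\le s_u$ and all $t_1\le\dots\le t_v$ with $t_1-s_u\ge r$. We write
\[
\begin{array}{lll}
\varepsilon=\eta,&\nu=1,&\text{when }\Psi(f,g)=u\Lip f+v\Lip g,\\
\varepsilon=\lambda,&\nu=2,&\text{when }\Psi(f,g)=u\Lip f+v\Lip g+uv\,\Lip f\,\Lip g.
\end{array}
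\]
\end{Def}

The sequence $\varepsilon(r)$ is non-increasing. In \cite{DPR} the gap is exactly $r$. Adding a dummy variable to $f$ shows that the two conventions differ by a factor of at most $2$.

The exponent $\nu$ lets us treat both cases together. If $m,\Lambda\ge1$ and both $u\Lip f$ and $v\Lip g$ are at most $\Lambda m$, then
\begin{equation}\label{cov}
|\Cov(f,g)|\le3\Lambda^2m^\nu\varepsilon(r).
\end{equation}

\begin{Ex}
For the process (\ref{AR}), $\eta(r)$ decays geometrically. For Gaussian or associated processes, $\lambda(r)=O(\sup_{i\ge r}|\Cov(X_0,X_i)|)$. See \cite{DL,Book} for these and other models.
\end{Ex}

\section{Subsampling converging statistics}\label{conv}

Let $s_b:\mathbb R^b\to\mathbb R$, $b\ge1$, be Lipschitz functions, and let $\K_b$ be the distribution function of $s_b(X_1,\dots,X_b)$. We assume that
\begin{equation}\label{con}
\sup_x|\K_b(x)-\K(x)|\to0\quad\text{for a continuous distribution function }\K .
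\end{equation}
Put
\[
L(b)=\Lip s_b,\qquad M(b)=\big(1\vee bL(b)\big)^\nu .
\]
The two subsampling schemes are
\begin{align*}
Y_{b,i}&=(X_{i+1},\dots,X_{i+b}),&N&=n-b&&\text{(overlapping)},\\
Y_{b,i}&=(X_{ib+1},\dots,X_{ib+b}),&N&=\lfloor n/b\rfloor&&\text{(non-overlapping)}.
\end{align*}
With $\varphi(y)=1\wedge(1-y)_+$ and $h_n>0$, the smooth and rough subsamplers are
\[
\widetilde\K_{b,n}(x)=\frac1N\sum_{i=0}^{N-1}\varphi\Big(\frac{s_b(Y_{b,i})-x}{h_n}\Big),\qquad
\widehat\K_{b,n}(x)=\frac1N\sum_{i=0}^{N-1}\mathbf 1\{s_b(Y_{b,i})\le x\}.
\]
For $a>0$ and $0<\beta<1$ we set
\[
c_*=\sqrt{2a\beta\log2}.
\]

\begin{theo}[Smooth and rough subsamplers]\label{main}
Assume (\ref{con}), and let $\varepsilon$ be $\eta$ or $\lambda$. Let $\mathcal B_n$ be non-empty sets of integers with $\min\mathcal B_n\to\infty$. Suppose that one of the following holds.
\begin{itemize}
\item[\rm(A)] There are $a>0$, $0<\beta<1$ and $c>c_*$ such that $\varepsilon(r)=O(r^{-a})$ and, for large $n$ and all $b\in\mathcal B_n$,
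\[
b\le n^\beta,\qquad M(b)\le n^ae^{-c\sqrt{\log n}}.
\]
\item[\rm(B)] There are $\kappa>0$ and integers $B_n=o(n/\log n)$ such that, for large $n$ and all $b\in\mathcal B_n$,
\[
b\le B_n,\qquad M(b)\,\varepsilon(B_n)\le n^{-\kappa}.
\]
\end{itemize}
Then, for both schemes and every sequence $h_n\to0$,
\[
\max_{b\in\mathcal B_n}\sup_{x\in\mathbb R}\Big(\big|\widetilde\K_{b,n}(x)-\K(x)\big|+\big|\widehat\K_{b,n}(x)-\K(x)\big|\Big)\to0\qquad\text{a.s.}
\]
\end{theo}

The constant $c_*$ cannot be lowered.

\begin{theo}[Sharpness]\label{sharp}
Let $\varepsilon$ be $\eta$ or $\lambda$. Let $a>0$, $0<\beta<1$, $0<c<c_*$ and $b_n=\lfloor n^\beta\rfloor$. There exist a bounded stationary process with $\varepsilon(r)=O(r^{-a})$ and statistics $s_b$ such that (\ref{con}) holds with $\K$ uniform on $[0,1]$,
\[
M(b_n)\le n^ae^{-c\sqrt{\log n}}\quad\text{for large }n,
\]
and, for both schemes and every $h_n\to0$,
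\[
\limsup_n\widehat\K_{b_n,n}(1/2)=\limsup_n\widetilde\K_{b_n,n}(1/2)=1\qquad\text{a.s.}
\]
Both estimators nevertheless converge to $\K$ uniformly in probability.
\end{theo}

\begin{cor}\label{power}
Let $b_n=\lfloor n^\beta\rfloor$ with $0<\beta<1$, and let $a>0$, $\alpha>-1$. Either subsampler converges uniformly a.s., for all processes with $\varepsilon(r)=O(r^{-a})$ and all statistics satisfying (\ref{con}) and $L(b)=O(b^\alpha)$, if and only if
\[
a>\nu\beta(1+\alpha).
\]
\end{cor}

\begin{Rem}[comparison with \cite{DPR}]
Theorem numbers refer to the arXiv version of \cite{DPR}.
\begin{itemize}
\item Condition (B) contains all four cases of the almost sure statement of their Theorem 1. Indeed, each case implies that $b\vee M(b)=O(n^{1-\delta})$ and $\sum_{t<n}(t+1)^{p-2}\varepsilon(t)=O(b^{p-2})$ for some $\delta>0$ and $p\ge2$. Hence $\varepsilon(n)=O(1/n)$, and (B) holds with $B_n=\lfloor n/\log^2n\rfloor$. We do not use their moment bound.
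\item Take a normalized mean, so that $L(b)=b^{-1/2}$, with overlapping blocks, $b=\lfloor\sqrt n\rfloor$ and $\eta(r)\asymp r^{-a}$. Their Theorem 1 needs $a>5$. Corollary \ref{power} needs $a>1/4$.
\item The smoothing parameter may tend to zero at any speed, and $\K$ need not have a density. The concentration condition of their Theorem 3 is not needed.
\end{itemize}
\end{Rem}

\begin{Rem}[scope]
Theorem \ref{main} is uniform in $b$, so it covers any data-driven choice of block length in $\mathcal B_n$. Theorem \ref{sharp} shows optimality over the class of processes and statistics; a particular model may behave better. The boundary value $c=c_*$ is not decided here.
\end{Rem}

\section{Subsampling extremes}\label{ext}

Suppose that $u_b(\max_{t\le b}X_t-v_b)$ converges in distribution to $\HH$, where $u_b>0$ and $\HH$ is continuous and strictly increasing on $\{0<\HH<1\}$. Every extreme value distribution has these properties, and \cite[Theorem 5]{DPR} gives sufficient conditions for the convergence. Put
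\[
\widetilde\HH_{b,n}(x)=\frac1N\sum_{i=0}^{N-1}\varphi\Big(\frac{\max Y_{b,i}-x}{h_n}\Big).
\]
As in \cite{BHPW,DPR}, fix $0<t_1<t_2<1$ and estimate the normalization through generalized inverses:
\[
\widetilde v=\widetilde\HH_{b,n}^{\leftarrow}(1/2),\qquad
1/\widetilde u=\widetilde\HH_{b,n}^{\leftarrow}(t_2)-\widetilde\HH_{b,n}^{\leftarrow}(t_1).
\]

\begin{cor}\label{max}
Let $b=b_n\to\infty$ and $h_nu_b\to0$. Suppose that (A) or (B) holds with $\mathcal B_n=\{b_n\}$ and $L(b)=u_b$. Then, with $C=\HH^\leftarrow(t_2)-\HH^\leftarrow(t_1)$,
\[
\sup_x\big|\widetilde\HH_{b,n}(\widetilde v+x/\widetilde u)-\HH(\HH^\leftarrow(1/2)+Cx)\big|\to0\qquad\text{a.s.}
\]
The same holds for the rough estimator.
\end{cor}

For the process (\ref{AR}) one has $u_b=b$ by \cite{Ch}. Condition (B), with $B_n=b_n\vee\lceil\sqrt n\rceil$, then allows every $b_n\to\infty$ with $b_n=o(n/\log n)$. The conditions of \cite[Theorem 6]{DPR} force $b_n=o(\sqrt n)$ in this example.

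\section{Proofs}\label{proofs}

\subsection{A maximal inequality}

Let $D,B\ge1$ be integers, $m\ge1$ and $M=m^\nu$. We consider centered variables $Z_t^j$, $t\ge0$, $1\le j\le D$, with the following properties:
\begin{itemize}
\item $Z_t^j$ is a function, bounded by $1$, of $(X_s)_{|s-t|\le B}$;
\item for every finite interval $I$, the function $S^j(I)=\sum_{t\in I}Z_t^j$ has Lipschitz constant at most $m$.
\end{itemize}

\begin{prop}\label{maxineq}
Let such an array be given for each $n$ in an unbounded set of integers. Suppose that one of the following holds.
\begin{itemize}
\item[\rm(A$'$)] $\varepsilon(r)=O(r^{-a})$, $D\vee B=O(n^\beta)$ and $M=O(n^ae^{-c\sqrt{\log n}})$, with $a>0$, $0<\beta<1$, $c>c_*$.
\item[\rm(B$'$)] $D=O(n)$, $B=o(n/\log n)$ and $M\varepsilon(B)=O(n^{-\kappa})$, with $\kappa>0$.
\end{itemize}
Then, for every $\delta\in(0,1)$,
\[
\PP\Big(\max_{j\le D}\max_{z\le2n}|S^j([0,z))|>10\delta n\Big)=O\big((\log n)^{-2}\big).
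\]
\end{prop}

The proof counts the indices $j$ whose averages deviate on a given stretch of time. Each doubling of the stretch divides this count by a large factor, until no index is left.

For an integer $\ell\ge4B$, the \emph{$\ell$-cells} are the integer intervals $[t\ell,(t+1)\ell)$, $t\ge0$. A function \emph{lives on} a family of cells if it depends only on the coordinates within distance $B$ of these cells. Each cell thus involves at most $2\ell$ coordinates, and each coordinate is involved in at most two cells. Put
\[
d(\ell)=M\varepsilon(\lceil\ell/2\rceil).
\]
Two families of cells are \emph{separated} if the first lies to the left, and the second to the right, of some further cell. Suppose that $f,g$ are bounded by $1$, live on separated families of at most $T$ cells each, and have Lipschitz constants at most $\Lambda m/\ell$, with $\Lambda\ge1$. Then (\ref{cov}) gives
\begin{equation}\label{cell}
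|\Cov(f,g)|\le16T^2\Lambda^2d(\ell).
\end{equation}

A vector of functions is \emph{$k$-sparse} if at every point at most $k$ of its components are non-zero. In the first lemma, the essential point is that the bound is linear in $k$ and free of $D$. The proof uses random isolation, a device going back to Valiant and Vazirani (1986) \cite{VV}.

\begin{lemma}[Sparse vectors]\label{sparse}
Let $F=(F^j)_{j\le D}$ and $G=(G^j)_{j\le D}$ be $k$-sparse and live on separated families of at most $T$ $\ell$-cells. Suppose that all components take values in $[0,1]$ and have Lipschitz constants at most $\Lambda m/\ell$, and that $\E F^j\le p$ for all $j$. Then
\[
\sum_j\E F^jG^j\le k\big(2p+2^{11}T^2\Lambda^2d(\ell)\big).
\]
\end{lemma}

\begin{proof}
We may assume $k\ge1$. For $A\subset\{1,\dots,D\}$ put
\[
F_A^j=\mathbf 1\{j\in A\}\Big(F^j-\max_{i\in A\setminus\{j\}}F^i\Big)_+,\qquad\max\emptyset=0,
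\]
and define $G_A^j$ likewise. These vectors are $1$-sparse, and their components have Lipschitz constants at most $2\Lambda m/\ell$. For any signs $\omega_j=\pm1$, the functions $f=\sum\omega_jF_A^j$ and $g=\sum\omega_jG_A^j$ are bounded by $1$. Their Lipschitz constants are at most $4\Lambda m/\ell$, because at most two indices contribute to a difference $f(x)-f(y)$. Apply (\ref{cell}) and average over independent fair signs. Since $F_A^j\le F^j$ and $G_A^j\le G^j$, we get
\[
\sum_j\E F_A^jG_A^j\le\sum_{j\in A}\E F^j\,\E G^j+2^8T^2\Lambda^2d(\ell).
\]

Now put each index in $A$ independently with probability $1/(4k)$. Fix a point and an index $j$. With probability at least $1/(8k)$, the set $A$ contains $j$ and no other index at which $F$ or $G$ is non-zero at this point. In that case $F_A^jG_A^j=F^jG^j$. Averaging over $A$ therefore gives
\[
\frac1{8k}\sum_j\E F^jG^j\le\frac p{4k}\sum_j\E G^j+2^8T^2\Lambda^2d(\ell).
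\]
Finally, $\sum_jG^j\le k$.
\end{proof}

An \emph{$(\ell,k,p,\Lambda)$-system} is a family of $k$-sparse vectors $\xi_t=(\xi_t^j)_{j\le D}$, $t\ge0$, such that $\xi_t$ lives on the $t$-th $\ell$-cell and
\[
0\le\xi_t^j\le1,\qquad\E\xi_t^j\le p,\qquad\Lip\xi_t^j\le\Lambda m/\ell .
\]
The next lemma passes from $\ell$-cells to $T\ell$-cells. It splits one deviation into two successive ones, in the spirit of Hoffmann-J{\o}rgensen (1974) \cite{HJ}.

\begin{lemma}[Change of scale]\label{scale}
Let $\xi$ be an $(\ell,k,p,\Lambda)$-system. Let $T\ge2$ and $u\ge1$ be integers and let $H>0$. Put $\gamma=2^{u+1}/T$ and $q=p+\Lambda^2d(\ell)$. There is a $(T\ell,k',p',4\Lambda)$-system $\bar\xi$ with
\[
k'\le kT\,(2^{13}T^3H^2q)^u,\qquad p'=T\big(p^2+4\Lambda^2d(\ell)\big),
\]
such that, for every $s\ge0$,
\[
\E\max_j\Big(\frac1T\sum_{t=sT}^{sT+T-1}\xi_t^j-\bar\xi_s^j-\gamma\Big)_+\le\frac uH .
\]
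\end{lemma}

\begin{proof}
For $v\in[0,\infty)^D$, let $v^{[i]}$ be the $i$-th largest component, with $v^{[i]}=0$ if $i>D$. Put $(\mathcal T_iv)^j=(v^j-v^{[i+1]})_+$. Then $\mathcal T_iv$ has at most $i$ non-zero components, and
\[
(\mathcal T_iv)^j\le v^j\le(\mathcal T_iv)^j+v^{[i+1]}.
\]
Taking an order statistic preserves a common Lipschitz bound, and $\mathcal T_i$ at most doubles it.

We describe the construction for $s=0$; it is the same for every $s$. For $E\subset[0,T)$, let $V_i^j(E)$ be the $(2^{i+1}-1)$-th largest of the numbers $\xi_t^j$, $t\in E$, or $0$ if there are too few of them. Write $V_i=V_i([0,T))$, and define
\[
k_0=kT,\qquad k_{i+1}=\lfloor2^{13}T^3H^2q\,k_i\rfloor,\qquad R_i=V_i^{[k_i+1]} .
\]
The vector $V_0$ is $kT$-sparse, so $R_0=0$. We claim that
\begin{equation}\label{step}
\E R_{i+1}\le\E R_i+1/H .
\end{equation}

For $0\le t<T$, put $F_t=\mathcal T_{k_i}V_i([0,t))$ and $G_t=\mathcal T_{k_i}V_i((t,T))$. If $V_{i+1}^j>0$, there are $2^{i+2}-1$ cells on which $\xi^j\ge V_{i+1}^j$. Let $t$ be the middle one. Then $V_i^j([0,t))$ and $V_i^j((t,T))$ are both at least $V_{i+1}^j$. Since $V_i(E)\le V_i$ for every $E$, we get $V_{i+1}^j\le R_i+F_t^j\wedge G_t^j$. In all cases, therefore,
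\[
V_{i+1}^j\le R_i+\Big(\sum_tF_t^jG_t^j\Big)^{1/2},
\qquad\text{and so}\qquad
R_{i+1}\le R_i+\Big(\frac{\sum_t\sum_jF_t^jG_t^j}{k_{i+1}+1}\Big)^{1/2}.
\]
Lemma \ref{sparse}, with $(k_i,Tp,2\Lambda)$ in place of $(k,p,\Lambda)$, gives $\sum_j\E F_t^jG_t^j\le2^{13}T^2qk_i$. Jensen's inequality now yields (\ref{step}). Hence $\E R_u\le u/H$.

Set $k'=k_u$, $W^j=T^{-1}\sum_{t<T}\xi_t^j$ and $\bar\xi_0=\mathcal T_{k'}\big((W-\gamma)_+\big)$. Fewer than $\gamma T$ of the numbers $\xi_t^j$ exceed $V_u^j$. Thus $(W^j-\gamma)_+\le V_u^j$, and
\[
W^j-\bar\xi_0^j-\gamma\le R_u\qquad\text{for all }j .
\]
Each coordinate enters at most two terms of $W^j$, so $\Lip\bar\xi_0^j\le4\Lambda m/(T\ell)$.

It remains to bound the mean. Let $\Pi=T^{-2}\sum_{|t-t'|\ge2}\xi_t^j\xi_{t'}^j$, where $0\le t,t'<T$. Then $(W^j)^2\le\Pi+3W^j/T$. As $\gamma\ge4/T$, this implies $\bar\xi_0^j\le(W^j-\gamma)_+\le T\Pi/4$. By (\ref{cell}), $\E\Pi\le p^2+16\Lambda^2d(\ell)$. Hence $\E\bar\xi_0^j\le p'$.
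\end{proof}

The first system comes from the classical blocking argument.

\begin{lemma}[Initial scale]\label{base}
Let $Q\ge1$ and $w\ge4B$ be integers with $d(w)\le e^{-5Q}$. Let $\ell_0=2Qw$ and $0<\delta<1$. Then
\[
\xi_t^j=\big(\ell_0^{-1}|S^j([t\ell_0,(t+1)\ell_0))|-\delta\big)_+
\]
defines an $(\ell_0,D,68e^{-\delta^2Q/2},1)$-system.
\end{lemma}

\begin{proof}
Only the bound on the mean needs proof. Cut an $\ell_0$-cell into $2Q$ $w$-cells. Let $U_1,\dots,U_Q$ be the averages of $Z^j$ over the $w$-cells of one parity, and let $f_i=e^{\delta(U_i-1)}\in(0,1]$. These functions depend on disjoint sets of coordinates, so their partial products have Lipschitz constants at most $m/w$. Hoeffding's lemma gives $\E f_i\le e^{-\delta+\delta^2/2}$. Repeated use of (\ref{cell}) gives $\E\prod f_i\le\prod\E f_i+16Q^3d(w)$. By Markov's inequality,
\[
\PP\Big(\sum_iU_i>\delta Q\Big)\le e^{-\delta^2Q/2}+16Q^3e^{Q}d(w)\le17e^{-\delta^2Q/2}.
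\]
Summing over both signs and both parities bounds $\PP(\xi_t^j>0)$, and hence $\E\xi_t^j$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{maxineq}]
Throughout, $n$ is large and $H=(\log n)^3$. We shall choose integers $J,T,u,Q$, with $J$ fixed, $u=O(\log n)$ and $J\gamma\le\delta$, where $\gamma=2^{u+1}/T$. Put
\[
w=\lfloor n/(2QT^J)\rfloor,\qquad\ell_i=2QwT^i\quad(0\le i\le J).
\]
Then $\ell_J\le n$ and $\ell_0\le n/T\le\delta n$. We start from Lemma \ref{base} and apply Lemma \ref{scale} $J$ times. This produces $(\ell_i,D_i,p_i,4^i)$-systems with $D_0=D$. Write $q_i=p_i+16^id(\ell_i)$.

It is enough to arrange that $D_J<1$, so that the last system vanishes. Indeed, choose a multiple $n'$ of $\ell_J$ in $[2n,3n]$, and average each system over its cells in $[0,n')$. By Lemma \ref{scale}, the average of the initial system is at most $J\gamma+R$ for all $j$ simultaneously, where $R\ge0$ and $\E R\le Ju/H$. Thus
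\[
\max_j\max_{z\le2n}|S^j([0,z))|\le\ell_0+n'(\delta+J\gamma+R)\le7\delta n+3nR,
\]
and $\PP(R>\delta)=O((\log n)^{-2})$.

\medskip\noindent\underline{Case (B$'$).} Take
\[
J=1,\qquad u=\lceil80/(\kappa\delta^2)\rceil,\qquad T=\lceil2^{u+1}/\delta\rceil,\qquad Q=\lceil(\kappa/20)\log n\rceil .
\]
Then $w\ge4B$ and $d(\ell_0)\le d(w)=O(n^{-\kappa})$, so Lemma \ref{base} applies. It gives $q_0=O(n^{-\kappa\delta^2/40})$. Hence $D_1=O(nH^{2u}n^{-2})$, which is less than $1$.

\medskip\noindent\underline{Case (A$'$).} Put $A=2(a+3)/\delta^2$ and fix an integer $i_0>5A/a$. Since $c^2/(2a\log2)>\beta$, we can fix $J$ so large that
\begin{equation}\label{J}
\Gamma:=\frac{c^2}{a^2(J+i_0)^2\log2}\Big(\frac{aJ(J-1)}2-J\Big)>\beta .
\end{equation}
Take
\[
T=\Big\lceil\exp\frac{c\sqrt{\log n}}{a(J+i_0)}\Big\rceil,\qquad Q=\lceil A\log T\rceil,\qquad u=\lfloor\log_2(\delta T/J)\rfloor-1 .
\]
Then $w=n^{1-o(1)}\ge4B$ and $M=O(n^aT^{-a(J+i_0)})$. Consequently
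\[
d(w)=O(Q^aT^{-ai_0})=o(e^{-5Q}),\qquad d(\ell_i)=O(T^{-a(i+i_0)}),
\]
and Lemma \ref{base} applies.

We show by induction that $p_i\le T^{-ai-a-2}$. For $i=0$ this follows from $p_0\le68T^{-a-3}$. Since $ai_0>2a+3$, the induction step is
\[
p_{i+1}\le T^{-2ai-2a-3}+O(T^{1-ai-ai_0})\le T^{-ai-2a-2}.
\]
Thus $q_i\le2T^{-ai-a-2}$. As $H^2=o(T^a)$, we obtain $2^{13}T^3H^2q_i\le T^{1-ai}$, and so $D_{i+1}\le D_iT^{1+u(1-ai)}$. Using $u=\log_2T+O(1)$ and (\ref{J}), we conclude that
\[
D_J\le D\,T^{J-u(aJ(J-1)/2-J)}\le\exp\big\{(\beta-\Gamma)\log n+O(\sqrt{\log n})\big\}<1 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{main}}\label{pfmain}

Fix $x\in\mathbb R$ and $h\in(0,1]$. Let $A_{b,n}(x,h)$ be the smooth subsampler at $x$, computed with $h$ in place of $h_n$. Put $i(t)=t$ in the overlapping scheme and $i(t)=\lfloor t/b\rfloor$ in the other one, and set
\[
Z_t^b=\varphi\Big(\frac{s_b(Y_{b,i(t)})-x}h\Big)-\E\varphi\Big(\frac{s_b(Y_{b,i(t)})-x}h\Big).
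\]
In both schemes $Z_t^b$ depends on coordinates within distance $b$ of $t$, and each coordinate enters at most $b$ of these variables. Hence $\Lip S^b(I)\le bL(b)/h$. Moreover,
\[
A_{b,n}(x,h)-\E A_{b,n}(x,h)=z^{-1}S^b([0,z)),
\]
where $z=n-b$ or $z=b\lfloor n/b\rfloor$, according to the scheme.

For $n=2^k$, use as index set the union of the $\mathcal B_{n'}$ with $n\le n'<2n$. Let $m$ be the maximum of $(1\vee bL(b))/h$ over this set. Under (A), condition (A$'$) holds with $B=\lceil(2n)^\beta\rceil$. Under (B), condition (B$'$) holds with $B=\max_{n\le n'<2n}B_{n'}$, since $\varepsilon$ is non-increasing. The bounds of Proposition \ref{maxineq} are summable in $k$. The Borel--Cantelli lemma therefore gives
\[
\max_{b\in\mathcal B_n}|A_{b,n}(x,h)-\E A_{b,n}(x,h)|\to0\qquad\text{a.s.}
\]
along all integers $n$, simultaneously for all rational $x$ and $h$.

As soon as $h_n\le h$, we have
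\begin{equation}\label{sandwich}
A_{b,n}(x-h,h)\le\widehat\K_{b,n}(x)\le\widetilde\K_{b,n}(x)\le A_{b,n}(x,h).
\end{equation}
The expectations of the outer terms lie between $\K_b(x-h)$ and $\K_b(x+h)$. Let $n\to\infty$ and then $h\to0$. By (\ref{con}), almost surely both estimators converge to $\K(x)$ at every rational $x$, uniformly in $b\in\mathcal B_n$. They are non-decreasing with values in $[0,1]$, and $\K$ is a continuous distribution function. The convergence is therefore uniform in $x$ as well.\qed

\subsection{Proof of Theorem \ref{sharp}}

We encode many independent binary sequences in the digits of $X_t$, in such a way that different block lengths read different sequences. One of these sequences will be constant over the whole sample. The auxiliary notation of the preceding subsections is not kept.

For a stationary sequence $\sigma$, let $\rho(r)$ be the maximal correlation between square integrable functions of $(\sigma_t)_{t\le0}$ and of $(\sigma_t)_{t\ge r}$. We use the theorem of Cs\'aki and Fischer (see \cite[Chapter 6]{Br}): if the pairs $(U_j,V_j)$ are independent, the maximal correlation between $(U_j)_j$ and $(V_j)_j$ is the supremum over $j$ of the maximal correlations between $U_j$ and $V_j$.

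Renewal processes are a classical source of examples with prescribed mixing rates; see Davydov (1973) \cite{Da}. We need one with tails of lognormal type.

\begin{lemma}[Long runs]\label{runs}
Let $0<a_1<a_2$. There is a stationary $\{0,1\}$-valued sequence $\sigma$ with $\pi:=\PP(\sigma_0=1)\in(0,1/2)$, $\rho(r)=O(r^{-a_1})$ and
\[
\PP(\sigma_0=\dots=\sigma_R=1)\ge\exp\Big\{-\Big(\frac{a_2}{2\log2}+o(1)\Big)\log^2R\Big\}\qquad(R\to\infty).
\]
\end{lemma}

\begin{proof}
The function $\psi(x)=\frac{a_2}{2\log2}\log^2(x+e)$ is increasing and concave on $[0,\infty)$. Put $q_0=1$ and $q_i=\tau e^{-\psi(i)}$ for $i\ge1$, with $\tau\in(0,1)$ so small that $\mu=\sum_{i\ge0}q_i<2$. Take the stationary renewal process on $\mathbb Z$ with lifetime probabilities $p_i=q_{i-1}-q_i$, $i\ge1$. Let $\sigma_t=1$ when $t$ is not a renewal time. Then $\pi=1-1/\mu$, and the run has probability at least $q_{R+1}/\mu$. It remains to bound $\rho(r)$, for $r\ge2$.

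Let $u_n$ be the probability of a renewal at $n\ge0$, given one at $0$. Put $u_n=0$ for $n<0$, and $\Delta_n=u_n-1/\mu$. The renewal equation reads
\[
\sum_{n\ge0}(u_n-u_{n-1})z^n=1\Big/\sum_{i\ge0}q_iz^i .
\]
The denominator has no zero in the closed unit disc, because $\mu<2$, and it is $C^\infty$ on the unit circle. The coefficients on the left therefore decay faster than any power, and their sum is $1/\mu$. Hence $\Delta_n$ decays faster than any power as $n\to+\infty$.

Let $-A$ be the last renewal time $\le0$, and let $r+A'$ be the first one $\ge r$. By the renewal property, $\rho(r)$ is the maximal correlation of $A$ and $A'$. Both have the law $(q_i/\mu)_{i\ge0}$, and $q_i=\sum_{s\ge1}p_{i+s}$. Decomposing according to the first and last renewals in $[1,r-1]$, if there are any, gives
\[
\PP(A=i,A'=j)=\frac1\mu\Big(p_{i+j+r}+\sum_{s,t\ge1}p_{i+s}\,u_{r-s-t}\,p_{j+t}\Big).
\]
By the Cauchy--Schwarz inequality, $\rho(r)$ is at most the $\ell^2$ norm in $(i,j)$ of
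\begin{equation}\label{kernel}
\frac{\PP(A=i,A'=j)-q_iq_j/\mu^2}{\sqrt{q_iq_j}/\mu}
=\frac{p_{i+j+r}}{\sqrt{q_iq_j}}+\sum_{s,t\ge1}\Delta_{r-s-t}\frac{p_{i+s}}{\sqrt{q_i}}\frac{p_{j+t}}{\sqrt{q_j}} .
\end{equation}

Since $p_{i+s}\le q_i$, we have $\sum_ip_{i+s}^2/q_i\le q_{s-1}$. The last term of (\ref{kernel}) thus has norm at most $\sum_{s,t}|\Delta_{r-s-t}|\sqrt{q_{s-1}q_{t-1}}$. This decays faster than any power of $r$, because $|\Delta_n|\le1$ and one of $s$, $t$, $r-s-t$ is at least $r/3$.

For the first term put $n=i+j+r$. We have $p_n=O(e^{-\psi(n)}n^{-1}\log n)$, while concavity gives $\sqrt{q_iq_j}\ge\tau e^{-\psi(n/2)}$. Also $\psi(n)-\psi(n/2)=a_2\log n+O(1)$. At most $n$ pairs $(i,j)$ correspond to a given $n$. The squared norm of the first term is therefore
\[
O\Big(\sum_{n\ge r}n^{-1-2a_2}\log^2n\Big)=O(r^{-2a_1}).\qedhere
\]
\end{proof}

Since $c<c_*$, we can fix $c_1\in(c,c_*)$ and $a<a_1<a_2$ such that
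\begin{equation}\label{beta1}
\beta_1:=\frac{a_2c_1^2}{2a^2\log2}<\beta .
\end{equation}
For $k\ge1$ put
\[
r_k=4^{\nu k/a},\quad n_k=\big\lfloor r_ke^{(c_1/a)\sqrt{\log r_k}}\big\rfloor,\quad l_k=b_{n_k},\quad D_k=\lfloor(2^\beta-1)l_k/20\rfloor .
\]
Choose an infinite set of large odd integers $k$, called \emph{special}, such that the intervals $(l_k,l_k+D_k]$ are disjoint. Every integer $b$ in such an interval equals $b_n$ for some $n$, and all these $n$ lie in $(n_k,2n_k]$.

\medskip\noindent\underline{The digits.} We define independent binary sequences $W^{(k)}$, $k\ge1$. The $k$-th one has its own clock, which ticks at each integer independently with probability $1/r_k$. Let $\mathcal N_0=0$, and let $\mathcal N_t-\mathcal N_{t-1}$ be the indicator of a tick at $t$. If $k$ is not special, put $W_t^{(k)}=\zeta_{\mathcal N_t}$, where the $\zeta_i$ are iid fair bits independent of the clock.

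If $k$ is special, choose words $w_y\in\{0,1\}^{\mathbb Z/l_k\mathbb Z}$, indexed by $y\in\{0,1\}^{D_k}$, such that any cyclic shifts of two words with different indices are at Hamming distance at least $l_k/4$. The greedy argument of Gilbert (1952) \cite{Gi} provides them. Indeed, by Hoeffding's inequality each chosen word excludes at most a fraction $l_ke^{-l_k/8}$ of all words, and $2^{D_k}l_ke^{-l_k/8}<1$ for large $k$. Let $\boldsymbol\sigma=(\sigma^1,\dots,\sigma^{D_k})$ consist of independent copies of the sequence of Lemma \ref{runs}. Let $(\theta_i)$ be iid uniform on $\mathbb Z/l_k\mathbb Z$. Take $\boldsymbol\sigma$, $\theta$ and the clock independent, and put
\[
W_t^{(k)}=w_{\boldsymbol\sigma_{\mathcal N_t}}(t+\theta_{\mathcal N_t}).
\]
Shifting time by one shifts the clock and replaces $(\boldsymbol\sigma_i,\theta_i)_i$ by $(\boldsymbol\sigma_{i+\mathcal N_1},\theta_{i+\mathcal N_1}+1)_i$. This preserves the joint law, so $W^{(k)}$ is stationary. The same argument applies to the other digits. The process is
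\[
X_t=\sum_{k\ge1}4^{-k}W_t^{(k)} .
\]

\medskip\noindent\underline{Weak dependence.} Let $f$ and $g$ be bounded functions of $(W_t^{(k)})_{t\le0}$ and $(W_t^{(k)})_{t\ge r}$, and write $\mathrm{osc}\,f=\sup f-\inf f$. Their conditional means given the clock depend, respectively, on the ticks up to $0$ and on the ticks after $r$. These means are therefore independent. By the Cs\'aki--Fischer theorem, the conditional covariance is at most $\rho(\mathcal N_r)\,\mathrm{osc}\,f\,\mathrm{osc}\,g$ in absolute value, where $\rho(0)=1$. Chernoff's bound gives $\PP(\mathcal N_r\le r/(2r_k))\le e^{-r/(8r_k)}$. Hence, with $C$ independent of $k$,
\begin{equation}\label{digit}
|\Cov(f,g)|\le C\big(1\wedge(r_k/r)^{a_1}\big)\,\mathrm{osc}\,f\,\mathrm{osc}\,g .
\end{equation}

Now let $f,g$ be functions of $X$ as in Definition 1. Put $\mathcal F_k=\sigma(W^{(1)},\dots,W^{(k)})$, $f_k=\E(f\mid\mathcal F_k)$ and $g_k=\E(g\mid\mathcal F_k)$. Orthogonality of martingale differences gives
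\[
\Cov(f,g)=\sum_{k\ge1}\E\,\Cov(f_k,g_k\mid\mathcal F_{k-1}).
\]
Given $\mathcal F_{k-1}$, the variable $f_k$ is a function of $W_{s_1}^{(k)},\dots,W_{s_u}^{(k)}$ with oscillation at most $2\wedge(4^{-k}u\Lip f)$, and similarly for $g_k$. In both the $\eta$ and the $\lambda$ case, the product of the two oscillations is at most $2\cdot4^{-\nu k}\Psi(f,g)=2r_k^{-a}\Psi(f,g)$. Since $(r_k)$ is geometric and $a_1>a$, (\ref{digit}) yields
\[
\varepsilon(r)\le2C\sum_kr_k^{-a}\big(1\wedge(r_k/r)^{a_1}\big)=O(r^{-a}).
\]

\medskip\noindent\underline{The statistics.} Two numbers $\sum_i4^{-i}y_i$, $y_i\in\{0,1\}$, with different $k$-th digits are at distance at least $\frac23 4^{-k}$. The $k$-th digit therefore extends to a function $\chi_k:\mathbb R\to[0,1]$ with $\Lip\chi_k\le2\cdot4^k$.

Fix $\omega\in(1,1/\beta)$. Let $k(b)$ be the least even $k\ge2$ with $r_k\ge b^\omega$, and let $I(b)=\lceil\log\log(b+2)\rceil$. Put
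\[
U_b(x_1,\dots,x_b)=\sum_{i=1}^{I(b)}\frac{2^{-i}}b\sum_{t=1}^b\chi_{k(b)+2i}(x_t)\in[0,1].
\]
Then $(b\,\Lip U_b)^\nu\le b^{a\omega+o(1)}$. With probability at least $1-I(b)b^{1-\omega}$, none of the clocks involved ticks in $[1,b]$. In that case $U_b(X_1,\dots,X_b)=\sum_{i\le I(b)}2^{-i}W_1^{(k(b)+2i)}$. These digits are independent fair bits, so $U_b(X_1,\dots,X_b)$ is asymptotically uniform on $[0,1]$.

If $b$ lies in none of the intervals $(l_k,l_k+D_k]$ with $k$ special, set $s_b=U_b$. Otherwise write $b=l_k+j$, with $1\le j\le D_k$. Let $\mathcal C_j$ be the set of cyclic shifts of the words $w_y$ with $y_j=1$. With the $\ell^1$ distance, define
\[
g_b(x)=\Big(1-\frac4{l_k}\,\mathrm{dist}\big((\chi_k(x_t))_{1\le t\le l_k},\mathcal C_j\big)\Big)_+,
\]
\[
s_b=g_b\,\pi U_b+(1-g_b)\big(\pi+(1-\pi)U_b\big).
\]
On a block containing no tick of the $k$-th clock, $g_b$ equals the current value $\sigma^j_{\mathcal N_t}$. As $b/r_k\to0$, the variable $g_b(X_1,\dots,X_b)$ is asymptotically Bernoulli with parameter $\pi$. It reads an odd digit, so it is independent of $U_b(X_1,\dots,X_b)$. Hence (\ref{con}) holds with $\K$ uniform on $[0,1]$.

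We have $\Lip s_b\le\Lip g_b+\Lip U_b$ and $b\,\Lip g_b\le16\cdot4^k$. For $n\in(n_k,2n_k]$,
\[
4^{\nu k}=r_k^a=n^ae^{-(c_1+o(1))\sqrt{\log n}} .
\]
Since $c_1>c$ and $\beta\omega<1$, it follows that $M(b_n)\le n^ae^{-c\sqrt{\log n}}$ for all large $n$.

\medskip\noindent\underline{Failure of almost sure convergence.} For special $k$ put $R_k=\lceil4n_k/r_k\rceil$, so that $\log R_k\sim(c_1/a)\sqrt{\log n_k}$. Let $E_k$ be the event that $\mathcal N_{2n_k}\le R_k$ and that $\sigma_0^j=\dots=\sigma_{R_k}^j=1$ for some $j\le D_k$. The first requirement has probability tending to $1$, by Chebyshev's inequality. By Lemma \ref{runs}, each $j$ meets the second with probability at least $n_k^{-\beta_1-o(1)}$. There are $D_k\asymp n_k^\beta$ independent trials, so (\ref{beta1}) gives $\PP(E_k)\to1$. Almost surely, infinitely many $E_k$ occur.

On $E_k$, take such a $j$, and take $n\in(n_k,2n_k]$ with $b_n=l_k+j$. Every block without a tick has $s_{b_n}=\pi U_{b_n}\le1/2$. In either scheme, the other blocks form a proportion at most $R_kb_n/(n-b_n)=n_k^{\beta-1+o(1)}$. Thus $\widetilde\K_{b_n,n}(1/2)\ge\widehat\K_{b_n,n}(1/2)\ge1-o(1)$, and both upper limits equal $1$ a.s.

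\medskip\noindent\underline{Convergence in probability.} This is the usual variance argument. Let $b=b_n$, and let $Z_t^b$ be as in Section \ref{pfmain}. For fixed $\delta>0$, (\ref{cov}) gives, uniformly over $|t-t'|\ge\delta n$,
\[
|\Cov(Z_t^b,Z_{t'}^b)|\le3h^{-\nu}M(b)\,\varepsilon(|t-t'|-2b)\to0 .
\]
As $\delta$ is arbitrary, the variance of $A_{b,n}(x,h)$ tends to $0$. We conclude by (\ref{sandwich}) and monotonicity, as before.\qed

\subsection{Proofs of the corollaries}

In Corollary \ref{power}, $M(b_n)=O(n^{\nu\beta(1+\alpha)})$, so (A) holds if $a>\nu\beta(1+\alpha)$. If $a\le\nu\beta(1+\alpha)$, take the example of Theorem \ref{sharp}. The sequence $b_n$ takes every positive integer value, so $M(b)=O(b^{a/\beta})$ and $L(b)=O(b^\alpha)$. Almost sure convergence fails for this example.

For Corollary \ref{max}, take $s_b(y)=u_b(\max y-v_b)$. Then $\widetilde\HH_{b,n}(v_b+x/u_b)$ is the smooth subsampler of $s_b$ with smoothing parameter $h_nu_b\to0$. By Theorem \ref{main} it converges uniformly to $\HH(x)$, almost surely. Its quantiles then converge too, so $u_b(\widetilde v-v_b)\to\HH^\leftarrow(1/2)$ and $u_b/\widetilde u\to C>0$ a.s. The stated convergence follows for every $x$, and it is uniform because the limit is a continuous distribution function. The argument for the rough estimator is identical.\qed

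\end{document}
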